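\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{aspt}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Sampling and Purification of Stochastic Policies\\ for Continuous Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning in continuous time presumes that a stochastic differential equation can be driven by actions which follow, at every instant, a prescribed state-dependent distribution. Independent sampling at all instants does not give a measurable process, and sampling on a grid is only approximate. We show that an exact realization exists. If the policy-averaged coefficients are integrable, locally bounded and locally uniformly elliptic, then one can draw a deterministic feedback policy once, at time zero, so that the state-action pair has the prescribed law at every time. The action may enter the diffusion coefficient, the dimension is arbitrary, and no continuity is required. Each policy drawn can also be made to match the stochastic policy on any finite list of performance criteria. As a consequence, uniformly elliptic control problems with finitely many expectation constraints have deterministic optimal feedback policies, in the weak formulation, without any convexity assumption. The proofs rest on a derivative bound and a duality argument for discounted occupation measures.
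\end{abstract}

\section{Introduction}
Stochastic policies are the standard means of exploration in reinforcement learning (RL). In a Markov decision process (MDP) they are easy to execute: the agent observes the state and draws an action. They also arise in problems with safety or budget constraints, where randomization makes the set of attainable performances convex.
\vskip 7pt
In continuous time and space, stochastic policies are studied through the exploratory stochastic differential equation (SDE) of \cite{WZZ}, whose drift and covariance are averaged over the policy. Policy gradient, $q$-learning and proximal methods have been built on this model \cite{JZ1,JZ2,ZTY}. They refer to a second process, driven by sampled actions, which is to have the same marginal laws as the exploratory one. In \cite{ZTY}, for example, the actions are generated with the help of a single uniform random variable, and the resulting process is assumed to be well defined. The obvious construction, with an independent draw at each instant, is not jointly measurable \cite{STZ,BT}. Later work has therefore turned to approximations.
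\vskip 7pt
We return to the exact problem and ask two questions, which to our knowledge have remained open.
\vskip 7pt
\noindent(\textbf{Q1}) Given a stochastic policy $\pi$, is there a progressively measurable action process $(a_t)$ such that the state $X_t$ it drives has the marginals of the exploratory SDE, and the law of $a_t$ given $X_t$ is exactly $\pi(\cdot\mid t,X_t)$?
\vskip 7pt
\noindent(\textbf{Q2}) In an atomless discounted MDP, whatever a randomized policy achieves on finitely many criteria is achieved by a deterministic one \cite{FP}. Is this true for diffusions, in particular when the action enters the diffusion coefficient?
\vskip 7pt
\noindent\textbf{Main contributions}. We answer both questions affirmatively. The answers follow from one result (Theorem \ref{thm:mix}): if the averaged dynamics are locally bounded and locally uniformly elliptic, the discounted occupation measure is a mixture of occupation measures of deterministic policies, all of which have the same values on the given criteria. Individual actions may be degenerate or unbounded, so Gaussian policies are covered. Our main tool is a derivative bound, one step of whose proof resembles the performance-difference formula of Zhao, Tang and Yao \cite{ZTY}. They use that formula to estimate a change in performance from the $q$-value. We argue in the opposite direction, to show that a nonnegative value function with small performance has small first and second derivatives outside a small set (Theorem \ref{thm:der}). By duality, an occupation measure that randomizes can then be split. Our results are existence theorems for weak solutions; they do not provide a sampling algorithm.
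\vskip 7pt
\noindent\textbf{Related works}. On (\textbf{Q1}), the chattering lemma approximates relaxed controls by ordinary ones \cite{ENJ}. Sampling on a time grid is analyzed in \cite{STZ,BT,CL,JOZ}. In particular, \cite{JOZ} proves a weak error of first order in the mesh for sufficiently regular data. Theorem \ref{thm:sample} below has no error in the one-time laws and needs no such regularity. It can be viewed as a converse to the mimicking theorem of Gy\"ongy \cite{Gy}, which passes from a given action process to the averaged SDE.
\vskip 7pt
On (\textbf{Q2}), optimal \emph{relaxed} feedback policies exist in great generality \cite{BB,KS}. Ordinary optimal controls for constrained problems are obtained in \cite{HL,DS} under a convexity condition on the set of available coefficients and rewards, which typically fails for finite action sets. The closest work is that of Borkar and Ghosh \cite{BG}; see also \cite{ABG}. For a nondegenerate diffusion matrix that is \emph{not} controlled, extreme occupation measures come from deterministic policies, and so a constrained optimum randomizes among finitely many policies. We allow a controlled diffusion matrix and remove the remaining randomization. In discrete time, purification goes back to \cite{DWW} and is proved for atomless MDPs in \cite{FP}. Extreme occupation measures and mixtures of deterministic policies are treated in \cite{FR,PZ}.
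\vskip 7pt
A controlled diffusion matrix is difficult because a deterministic policy makes the leading coefficients merely measurable. There is no general $L^p$ theory for such operators \cite{Dong}, and in dimension three even $L^1$ gradient bounds fail \cite{LST}. What survives are the estimates with a small exponent of Evans \cite{Ev} and Lin \cite{Lin}, and their parabolic version \cite{Kr12}. We borrow from these works the device of perturbing the coefficients against the Hessian. Weak-type bounds with data in $L^1$ of an adjoint solution were proved for VMO coefficients in \cite{Es}. The passage from a weak-type bound to a bounded dual object is familiar from \cite{Uy}, and our use of extreme points follows \cite{Do,Li}.
\vskip 7pt
\noindent\textbf{Organization of the paper}. Section \ref{sc2} sets up the model. Section \ref{sc3} states the derivative bound, the decomposition, and the answers to (\textbf{Q1}) and (\textbf{Q2}). Section \ref{sc4} gives applications and shows which hypotheses are needed, and Section \ref{sc5} concludes. Proofs not given in the text are in the appendices.
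\vskip 7pt
\noindent\textbf{Notation}. We write $m(f)$ for $\int f\,\dd m$, $|\Gamma|$ for the Lebesgue measure of a set $\Gamma$, and $B_R(x)$ for an open ball, with $B_R=B_R(0)$. For matrices, $\sigma^2:=\sigma\sigma^\top$, while $\circ$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. The derivatives $\nabla$ and $\nabla^2$ are spatial, and $|D\varphi|:=(|\nabla\varphi|^2+\|\nabla^2\varphi\|_F^2)^{1/2}$.

\section{Formulation and Preliminaries}\label{sc2}
\textbf{Continuous RL}. The action space $\cA$ is a standard Borel space. Fix Borel functions $b(t,x,a)\in\R^n$ and $\sigma(t,x,a)\in\R^{n\times\ell}$, an initial law $\mu$ on $\R^n$, and a discount rate $\beta>0$. A progressively measurable action process drives the state by
\begin{equation}\label{eq:sde}
\dd X_t=b(t,X_t,a_t)\,\dd t+\sigma(t,X_t,a_t)\,\dd W_t,\qquad X_0\sim\mu .
\end{equation}
Put $h:=1+|b|+\|\sigma\|_F^2$. Given a distribution on $\cA$, let $\tilde b$, $\tilde\sigma^2$ and $\tilde h$ be the averages of $b$, $\sigma^2$ and $h$, and let $\tilde\sigma$ be the square root of $\tilde\sigma^2$. A \emph{relaxed control} is a progressively measurable process $(\pi_t)$ of distributions on $\cA$ together with a solution of
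\begin{equation}\label{eq:exp}
\dd\tilde X_t=\tilde b(t,\tilde X_t,\pi_t)\,\dd t+\tilde\sigma(t,\tilde X_t,\pi_t)\,\dd\tilde W_t,\qquad \tilde X_0\sim\mu,
\end{equation}
such that $\E\int_0^\infty e^{-\beta t}\tilde h(t,\tilde X_t,\pi_t)\,\dd t<\infty$. All solutions are weak: the filtered probability space and the solution are part of the control. If $\pi_t=\delta_{a_t}$, then \eqref{eq:exp} is equivalent to \eqref{eq:sde} on an extension of the probability space.

We treat two settings together.
\begin{itemize}
\item[(T)] \emph{Time-dependent}. Put $S=\R\times\R^n$, $S^\circ=(0,\infty)\times\R^n$, $Y_t=(t,X_t)$ and $\bar\mu=\delta_0\otimes\mu$. The coefficients are extended arbitrarily to $t<0$.
\item[(H)] \emph{Time-homogeneous}. The coefficients do not depend on $t$. Put $S=S^\circ=\R^n$, $Y_t=X_t$ and $\bar\mu=\mu$, and drop $\partial_t$ from all formulas.
\end{itemize}
A \emph{feedback policy} is a Borel kernel $\pi(\cdot\mid y)$, $y\in S$. It is \emph{deterministic} if $\pi(\cdot\mid y)=\delta_{\alpha(y)}$. Thus policies in (H) are stationary. A time-homogeneous model may also be studied in (T).
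\vskip 7pt
\noindent\textbf{Occupation measure}. The discounted occupation measure of a relaxed control is the measure on $S\times\cA$ given by
\[
m(F):=\E\int_0^\infty e^{-\beta t}\int_\cA F(\tilde Y_t,a)\,\pi_t(\dd a)\,\dd t .
\]
Let $L^a\varphi:=b\cdot\nabla\varphi+\frac12\sigma^2\circ\nabla^2\varphi$ and $\cL^a:=\partial_t+L^a-\beta$. We omit the superscript when $L\varphi$ or $\cL\varphi$ is viewed as a function of $(y,a)$, and write $L^\pi$, $\cL^\pi$ for the averages over a feedback policy. It\^o's formula gives
\begin{equation}\label{eq:lp}
m(-\cL\varphi)=\bar\mu(\varphi),\qquad\varphi\in C_c^\infty(S).
\end{equation}

\begin{defn}
Let $\cO$ be the convex set of measures $m$ on $S\times\cA$ that satisfy $m(h)<\infty$ and \eqref{eq:lp}. Write $m=\rho\otimes\pi$, where $\rho$ is the marginal on $S$ and $\pi$ is a feedback policy. We call $m$ \emph{deterministic} if $\pi$ can be chosen deterministic. We call $m$ \emph{regular} if for each compact $K\subset S$ there is $C_K<\infty$ such that
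\begin{equation}\label{eq:reg}
\tilde h(y,\pi)\le C_K,\qquad\tilde\sigma^2(y,\pi)\ge C_K^{-1}I\qquad\text{for $\rho$-a.e. }y\in K .
\end{equation}
\end{defn}
Regularity concerns only averaged quantities. It holds, for instance, if $\tilde h$ is locally bounded and $\tilde\sigma^2$ is continuous and positive definite. Since $m(h)<\infty$, it is enough to check \eqref{eq:lp} on a fixed countable family of test functions. By a cutoff, \eqref{eq:lp} extends to smooth bounded $\varphi$ with bounded derivatives. In particular $m(1)=1/\beta$.

The next lemma is a version of known results \cite{BB,KS,Tr}. Appendix \ref{app:lp} derives it in the form we need.

\begin{lem}\label{lem:lp}
Every $m=\rho\otimes\pi\in\cO$ is the occupation measure of a weak solution of \eqref{eq:exp} under the feedback policy $\pi$.
\end{lem}

\noindent\textbf{Performance criteria}. In (T), the occupation measure determines the law $\nu_T^m$ of the state at every time $T$, because
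\begin{equation}\label{eq:marg}
\nu_T^m(\psi)=\mu(\psi)+m\big(\one_{\{0\le t\le T\}}e^{\beta t}L\psi\big),\qquad\psi\in C_c^\infty(\R^n).
\end{equation}
A \emph{criterion} is a functional $J(m)=m(r)$ or, in (T), $J(m)=\nu_T^m(g)$, with $r$ or $g$ a Borel function. It is \emph{finite at} $m$ if the integral converges absolutely. Discounted rewards, finite-horizon rewards, terminal moments and terminal probabilities are all of this form.
\vskip 7pt
\noindent\textbf{$q$-value}. Suppose $V$ is the value function of a policy for the reward $r$, and is smooth and bounded with bounded derivatives. Its $q$-value is $q=r+\cL V$ \cite{JZ2}. For any other policy, with occupation measure $\hat m$, identity \eqref{eq:lp} gives
\begin{equation}\label{eq:pdf}
\hat m(r)-\bar\mu(V)=\hat m(q).
\end{equation}
This is the performance-difference formula of \cite{ZTY}, without a regularizer.

\section{Main Results}\label{sc3}
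Section \ref{sc31} derives an estimate on derivatives. Section \ref{sc32} uses it to decompose occupation measures, and Section \ref{sc33} translates the decomposition into statements about policies.

\subsection{A Derivative Bound}\label{sc31}
If $\varphi$ is the error of a critic, then $\cL^\pi\varphi$ is its Bellman residual, and $D\varphi$ controls the resulting error in the comparison of two actions. The following result says that a small on-policy residual in $L^1$ makes this error small in measure.

\begin{thm}\label{thm:der}
Let $m=\rho\otimes\pi\in\cO$ be regular. Then $\rho$ is absolutely continuous and carried by $S^\circ$. For each compact $K\subset S^\circ$ there are $C,\kappa>0$ such that, for all $\varphi\in C_c^\infty(S)$ and $\lambda>0$,
\begin{equation}\label{eq:der}
\big|\{y\in K:|D\varphi(y)|\ge\lambda\}\big|\le C\Big(\frac1\lambda\int_S|\cL^\pi\varphi|\,\dd\rho\Big)^{\kappa}.
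\end{equation}
\end{thm}
\textit{Proof sketch}. See Appendix \ref{app:der} for the complete argument. After smoothing, $\varphi=u_+-u_-$, where $u_\pm$ are the value functions for the positive and negative parts of $-\cL^\pi\varphi$. Their performances add up to at most $\int|\cL^\pi\varphi|\,\dd\rho$. For $u=u_\pm$, tilt the drift against $\nabla u$ and the covariance against $\nabla^2u$. The tilted dynamics have $q$-value of order $-|Du|$, yet their performance is still nonnegative. By \eqref{eq:pdf}, they spend little time where $|Du|$ is large. An elliptic diffusion cannot avoid a set of substantial measure, so this set is small. \hfill$\square$

\subsection{Decomposition of Occupation Measures}\label{sc32}
For $m\in\cO$, define
\[
\cG(m):=\{\xi\in L^\infty(m):\ m(\xi\,\cL\varphi)=0\text{ for all }\varphi\in C_c^\infty(S)\}.
\]
If $\xi\in\cG(m)$ and $|\xi|\le1$, then $m$ is the midpoint of the two occupation measures $(1\pm\xi)m$.

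\begin{thm}\label{thm:ext}
If $m\in\cO$ is regular and not deterministic, then $\cG(m)$ is infinite-dimensional. In particular, every regular extreme point of $\cO$ is deterministic.
\end{thm}
\textit{Proof}. Write $m=\rho\otimes\pi$. Let $\mathcal W$ be the closure of $\{\cL\varphi:\varphi\in C_c^\infty(S)\}$ in $L^1(m)$, and let
\[
\mathcal N:=\Big\{F\in L^1(m):\int_\cA F(y,a)\,\pi(\dd a\mid y)=0\ \text{for $\rho$-a.e. }y\Big\}.
\]
We claim that $\mathcal W\cap\mathcal N=\{0\}$. Suppose $\cL\varphi_j\to F\in\mathcal N$ in $L^1(m)$. Averaging over $\pi$ gives $\cL^\pi\varphi_j\to0$ in $L^1(\rho)$. By Theorem \ref{thm:der}, $|D\varphi_j|\to0$ in Lebesgue measure on compact subsets of $S^\circ$, and hence in $\rho$-measure. Since
\[
|\cL^a\varphi_j(y)-\cL^\pi\varphi_j(y)|\le\big(h(y,a)+\tilde h(y,\pi)\big)\,|D\varphi_j(y)|,
\]
we get $\cL\varphi_j\to0$ in $m$-measure. Thus $F=0$.

Next, $\mathcal N$ is infinite-dimensional. Countably many Borel sets separate the points of $\cA$, and $m$ is not deterministic. So for some Borel $A_0\subset\cA$, the set $\{y:0<\pi(A_0\mid y)<1\}$ has positive $\rho$-measure. As $\rho$ has no atoms, this set contains disjoint sets $E_1,E_2,\dots$ of positive measure. The functions $\one_{E_j}(y)(\one_{A_0}(a)-\pi(A_0\mid y))$ are linearly independent elements of $\mathcal N$.

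Therefore $L^1(m)/\mathcal W$ is infinite-dimensional, and so is its dual space $\cG(m)$. \hfill$\square$
\vskip 7pt
The infinite dimension leaves room to keep finitely many criteria fixed while splitting. This leads to our central result.

\begin{thm}[Decomposition]\label{thm:mix}
In either setting, let $m\in\cO$ be regular, and let $J_1,\dots,J_k$ be criteria that are finite at $m$. There is a Borel family $(m_u)_{u\in[0,1]}$ of deterministic elements of $\cO$ such that
\[
m=\int_0^1m_u\,\dd u,\qquad J_i(m_u)=J_i(m)\quad\text{for all $u$ and $i$}.
\]
\end{thm}
\textit{Proof sketch}. See Appendix \ref{app:mix} for the complete argument. If all of $\cO$ were regular, Theorem \ref{thm:ext} and Choquet's theorem would suffice. In general, splitting may destroy ellipticity. We therefore freeze a fraction $\varepsilon$ of the policy and split only the rest. The components are regular, and deterministic up to $\varepsilon$. Repeating this with $\varepsilon\to0$ produces a martingale of occupation measures whose limit is deterministic. \hfill$\square$

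\subsection{Exact Sampling and Purification}\label{sc33}
We can now answer (\textbf{Q1}).

\begin{thm}[Exact sampling]\label{thm:sample}
Let $(\tilde X,\pi)$ be a relaxed control with a regular occupation measure $m$, and let $J_1,\dots,J_k$ be criteria that are finite at $m$. There are a Borel map $\alpha:[0,1]\times S\to\cA$ and a weak solution $X$ of \eqref{eq:sde} with
\[
a_t=\alpha(U,Y_t),
\]
where $U$ is uniform on $[0,1]$ and $U,X_0,W$ are independent, such that:
\begin{enumerate}
\item[(i)] the occupation measure of $(X,a)$ is $m$;
\item[(ii)] conditionally on $U$, each criterion takes the value $J_i(m)$ almost surely;
\item[(iii)] in {\rm(T)}, $X_t$ and $\tilde X_t$ have the same law for every $t\ge0$. If moreover $\pi$ is a feedback policy, then for every $t\ge0$,
\[
\mathbb P(a_t\in\cdot\mid X_t)=\pi(\cdot\mid t,X_t)\quad\text{a.s.}
\]
\end{enumerate}
\end{thm}

The answer to (\textbf{Q2}) needs nothing more. To conclude that an optimum is attained, we add a compactness assumption.

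\begin{aspt}\label{as}
The space $\cA$ is compact metric. The functions $b$, $\sigma$ and the running rewards $r$ are bounded, Borel, and continuous in $a$. The terminal rewards $g$ are bounded and continuous. Finally, $\sigma^2\ge\sigma_0^2I$ for some $\sigma_0>0$.
\end{aspt}

\begin{thm}[Purification]\label{thm:pure}
Let $J=(J_1,\dots,J_k)$ be a vector of criteria.
\begin{enumerate}
\item[(i)] If $m\in\cO$ is regular and $J$ is finite at $m$, then $J(m)$ is attained by a weak solution of \eqref{eq:sde} under a deterministic feedback policy. In {\rm(H)} this policy is stationary.
\item[(ii)] Under Assumption \ref{as}, the vectors attained in this way form a compact convex set, equal to the set attained by all relaxed controls. Hence the problem of maximizing $J_1$ subject to $(J_2,\dots,J_k)\in\mathcal C$, with $\mathcal C$ closed, has a deterministic optimal feedback policy whenever some relaxed control is feasible.
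\end{enumerate}
\end{thm}
Both theorems are proved in Appendix \ref{app:last}. They specify a policy together with a solution of its SDE. This matters because an elliptic SDE with measurable coefficients can have several weak solutions \cite{Na}. If $b$ is bounded and $\sigma$ is square, uncontrolled, bounded, Lipschitz and uniformly elliptic, the solution is unique and strong \cite{Ve}. The action process in Theorem \ref{thm:sample} is then adapted to the filtration of $(U,X_0,W)$, as postulated in \cite{ZTY}.

\section{Applications and Examples}\label{sc4}
\subsection{Applications}
\textbf{Unbiased policy gradients}. Let $(X,a)$ be as in Theorem \ref{thm:sample}. Take $V\in C_b^2(S)$, $r\in L^1(m)$ and a bounded Borel test function $\xi(y,a)$, and put $q=r+\cL V$. It\^o's formula gives
\[
\E\int_0^\infty e^{-\beta t}\xi(Y_t,a_t)\big[\dd V(Y_t)+\big(r(Y_t,a_t)-\beta V(Y_t)\big)\dd t\big]=\int\xi\,q\;\dd(\rho\otimes\pi).
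\]
The stochastic integral has mean zero because $m(h)<\infty$. If $V$ is the value function and $\xi=\nabla_\theta\log\pi^\theta$ is bounded, the right side is the unregularized policy gradient of \cite{JZ1,ZTY}. Thus the on-trajectory formula holds, without discretization bias, along a true solution of \eqref{eq:sde}.
\vskip 7pt
\noindent\textbf{LQ control with Gaussian exploration}. Let $n=1$, $\cA=\R$, $b=c_1x+c_2a$ and $\sigma=c_3x+c_4a$ with $c_4\ne0$. Let $\pi(\cdot\mid x)$ be normal with mean $\theta_1x+\theta_2$ and variance $s^2>0$, and let $\mu$ have a second moment. Then $\tilde\sigma^2\ge c_4^2s^2$ and $\tilde h\le C(1+x^2)$. The exploratory SDE has Lipschitz coefficients, so $\E\tilde X_t^2$ grows at most exponentially. In (T) we may take $\beta$ as large as we wish, and Theorem \ref{thm:sample}(iii) applies, although $\sigma$ is unbounded and can vanish.

\subsection{Limits of the Results}
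\textbf{Ellipticity cannot be dropped}. Take the classical example $n=1$, $\sigma=0$, $b=a\in\{-1,1\}$ and $\mu=\delta_0$. The uniform policy gives $\tilde X\equiv0$. Every solution of \eqref{eq:sde} has $|\dot X_t|=1$ a.e., so its discounted reward for $r=\min(x^2,1)$ is positive. Both exact sampling and purification fail.
\vskip 7pt
\noindent\textbf{The criteria must be finite in number}. Take $n=1$, $b=0$, $\sigma^2=a\in\{1,3\}$ and the uniform policy, with state occupation measure $\rho$. If a deterministic policy $\alpha$ had the same $\rho$, then \eqref{eq:lp} would give $\partial_x^2((\alpha-2)\rho)=0$. A finite signed measure with this property is zero, which is impossible since $|\alpha-2|=1$. (Compare \cite{CHO}, where the coefficient is recovered from $\rho$.) So countably many criteria cannot be matched, and $U$ cannot be removed from Theorem \ref{thm:sample}.
\vskip 7pt
\noindent\textbf{Path laws cannot be matched}. In the same example $\langle\tilde X\rangle_t=2t$, whereas every solution of \eqref{eq:sde} has $\frac{\dd}{\dd t}\langle X\rangle_t\in\{1,3\}$ a.e. The two laws on path space are mutually singular, however the actions are chosen. Likewise, Theorem \ref{thm:sample}(iii) concerns the law of the action given the current state, not given the whole past.

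\section{Conclusion and Further Works}\label{sc5}
Under ellipticity of the averaged dynamics, randomizing the action at every instant can be replaced by one draw of a deterministic policy, with no change in the one-time state-action laws. For finitely many criteria, no randomization is needed at all.
\vskip 7pt
Two problems remain. The first is to make the draw constructive, since our proof uses the Hahn--Banach and Choquet theorems. The second is to decide when, for a controlled diffusion coefficient, the realization can be made a strong solution.

\begin{appendices}
\section{Occupation Measures: Characterization and Tools}
\subsection{Proof of Lemma \ref{lem:lp}}\label{app:lp}
We use the superposition principle \cite[Section 2]{Tr}. Suppose probability measures $(\nu_t)_{t\le T}$ solve a Fokker--Planck equation in the sense of distributions, with Borel drift and covariance that are integrable against $\nu_t(\dd x)\dd t$. Then $(\nu_t)$ has a weakly continuous version, which is the flow of marginals of a solution of the corresponding martingale problem.

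\emph{Setting} (T). For $f\in C_c^\infty(\R)$, take $\varphi(t)=\int_t^\infty e^{-\beta(s-t)}f(s)\,\dd s$ in \eqref{eq:lp}. This shows that $\rho=\one_{\{t\ge0\}}e^{-\beta t}\nu_t(\dd x)\dd t$ with probability measures $\nu_t$. Product test functions then give, for $\psi\in C_c^\infty(\R^n)$ and a.e.\ $t$,
\[
\nu_t(\psi)=\mu(\psi)+\int_0^t\nu_s(L^\pi\psi)\,\dd s .
\]
Apply the superposition principle on each interval $[j,j+1]$, and concatenate the solutions by conditioning on the states at integer times.

\emph{Setting} (H). It suffices to find a measure $\bar\rho$ on $[0,\infty)\times\R^n$ with $x$-marginal $\rho$ such that $\bar\rho\otimes\pi$ satisfies \eqref{eq:lp} in (T). Let $\varphi$ be the sum of a function in $C_c^\infty(\R^{1+n})$ and a function of $t$ in $C_c^\infty(\R)$. Put $G\varphi:=\beta\varphi-\partial_t\varphi-L^\pi\varphi$, viewed as an element of $L^1(\rho;C[0,\infty])$. On this space let $p(F):=\int\max_tF(t,x)\,\rho(\dd x)$. We claim that
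\begin{equation}\label{eq:hb}
\mu(\varphi(0,\cdot))\le p(G\varphi).
\end{equation}
For $\lambda>0$, let $\psi(x):=\lambda^{-1}\log\int_0^\infty e^{\lambda\varphi(t,x)-t}\dd t$. Write $\langle\cdot\rangle$ for the average in $t$ under the probability density $e^{\lambda(\varphi-\psi)-t}$. Jensen's inequality, differentiation in $x$, and integration by parts in $t$ give
\[
\psi\le\langle\varphi\rangle,\qquad\nabla\psi=\langle\nabla\varphi\rangle,\qquad\nabla^2\psi\ge\langle\nabla^2\varphi\rangle,\qquad\langle\partial_t\varphi\rangle\le1/\lambda .
\]
Hence $\beta\psi-L^\pi\psi\le\max_tG\varphi+1/\lambda$, and \eqref{eq:lp} yields $\mu(\psi)\le p(G\varphi)+1/(\beta\lambda)$. As $\lambda\to\infty$, $\psi$ converges boundedly to $\max_{t\ge0}\varphi\ge\varphi(0,\cdot)$. This proves \eqref{eq:hb}.

By \eqref{eq:hb} for $\pm\varphi$, the functional $G\varphi\mapsto\mu(\varphi(0,\cdot))$ is well defined. By the Hahn--Banach theorem, it has a linear extension dominated by $p$. This extension is positive and continuous, and agrees with $\rho$ on functions of $x$. By the Riesz theorem and the density of $C_c([0,\infty]\times\R^n)$, it is integration against a measure $\bar\rho$ with $x$-marginal $\rho$. Finally, take $\varphi=\chi(t/R)$ with $\chi=1$ near $0$, and let $R\to\infty$. We get $\bar\rho\{t<\infty\}=1/\beta=\rho(1)$, so there is no mass at $t=\infty$. \hfill$\square$

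\subsection{Two Estimates of Krylov}
Say that a drift $b$ and a covariance $\sigma^2$ are \emph{$\Lambda$-bounded} if $|b|\le\Lambda$ and $\Lambda^{-1}I\le\sigma^2\le\Lambda I$.
\vskip 5pt
\noindent\textbf{(K1)} \cite[Sections 2.2--2.3]{Kr80}. Suppose the coefficients of an It\^o process are $\Lambda$-bounded until $(t,X_t)$ leaves a bounded cylinder. Then until that time $(t,X_t)$ spends no time in any Lebesgue null set. If they are $\Lambda$-bounded at all times, then in either setting, for every Borel $\Gamma\subset S$,
\[
\E\int_0^\infty e^{-\beta t}\one_\Gamma(Y_t)\,\dd t\le N(n,\Lambda,\beta)\,|\Gamma|^{1/(n+1)} .
\]

\noindent\textbf{(K2)} \cite{Kr12}, \cite[Chapter 9]{Kr18}. There are $N,\kappa>0$, depending only on $n$ and $\Lambda$, with the following property. Let $X$ be a diffusion with $X_0=0$ and smooth $\Lambda$-bounded coefficients on $[0,2]\times\bar B_1$, and let $\tau$ be its exit time from $B_1$. Then for every Borel $\Gamma\subset[1,2]\times B_{1/2}$,
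\[
|\Gamma|\le N\Big(\E\int_0^{2\wedge\tau}\one_\Gamma(t,X_t)\,\dd t\Big)^\kappa .
\]
This is the occupation-time form of the Krylov--Safonov estimate.

\subsection{Choquet Representation}
A \emph{moment set} on a standard Borel space $E$ is a set of measures of the form
\[
H=\{\zeta:\ f_j\in L^1(\zeta)\text{ and }\zeta(f_j)=c_j\text{ for }j=0,1,2,\dots\},
\]
where the $f_j$ are real Borel functions, $f_0=1$ and $c_0>0$. The following result is due to von Weizs\"acker and Winkler \cite{WW}. We include a proof for convenience.

\begin{lem}\label{lem:ch}
Every $\zeta$ in a moment set $H$ is a mixture of extreme points of $H$.
\end{lem}
\textit{Proof}. Let $w$ be the multiple of $\sum_j2^{-j}|f_j|/(1+\zeta(|f_j|))$ with $\zeta(w)=1$, and discard the null set $\{w=\infty\}$. The functions $e_j:=(f_j-c_j/c_0)/w$ are bounded. Together with a Borel injection into $[0,1]$, they identify the remaining space with a Borel subset $E'$ of a compact metrizable cube.

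The probability measures on the cube for which all the coordinates $e_j$ have mean zero form a compact convex set containing $w\zeta$. By Choquet's theorem, $w\zeta=\int\nu\,\Theta(\dd\nu)$ with $\Theta$ carried by its extreme points. Almost every $\nu$ is carried by $E'$, and then $\zeta_\nu:=c_0w^{-1}\nu/\nu(1/w)$ lies in $H$. If $\zeta_\nu$ is the midpoint of $\zeta_1,\zeta_2\in H$, extremality of $\nu$ makes each $w\zeta_i$ proportional to $\nu$, so $\zeta_i=\zeta_\nu$. Finally, $\zeta$ is the mixture of the $\zeta_\nu$ under the probability measure $c_0^{-1}\nu(1/w)\Theta(\dd\nu)$. \hfill$\square$

\section{Proofs of Main Results (in \S\ref{sc3})}
\subsection{Proof of Theorem \ref{thm:der}}\label{app:der}
By Lemma \ref{lem:lp}, $\rho$ is the state occupation measure of an It\^o process. By \eqref{eq:reg}, (K1) applies to this process on every bounded cylinder. So $\rho$ is absolutely continuous, and it is carried by $S^\circ$.

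Fix $K$, and choose $R$ with $\mu(B_R)\ge1/2$. In (T), choose $\varepsilon_0\in(0,1]$ with $K\subset\{t\ge2\varepsilon_0\}$, and put $P:=[-\varepsilon_0,\varepsilon_0]\times\bar B_{R+1}$. In (H), put $\varepsilon_0:=1$ and $P:=\bar B_{R+1}$.
\vskip 5pt
\emph{Step 1: a lower bound on occupation times}. There is a compact set $Q\subset S$, containing $K$ and $P$ in its interior, with the following property. For each $\Lambda$ there are $C,\kappa>0$ such that every diffusion $Y$ started in $P$, with smooth $\Lambda$-bounded coefficients on $Q$, satisfies
\begin{equation}\label{eq:low}
|\Gamma|\le C\Big(\E\int_0^{\tau_Q}e^{-\beta s}\one_\Gamma(Y_s)\,\dd s\Big)^\kappa\qquad\text{for all Borel }\Gamma\subset K .
\end{equation}
Here $s$ is the elapsed time and $\tau_Q$ is the exit time from $Q$.

To see this in (T), let $(t_0,x_0)\in P$ be the starting point. The set $K$ is covered by the cylinders $[t_0+s_j,t_0+2s_j]\times B_{R'/2}(x_0)$, where $s_j=2^j\varepsilon_0$ and $0\le j\le j_0$, with $j_0$ and $R'$ independent of $(t_0,x_0)$. Take $Q$ to contain all the cylinders $[t_0,t_0+2s_j]\times\bar B_{R'}(x_0)$. The map $(t,x)\mapsto((t-t_0)/s_j,(x-x_0)/R')$ changes $\Lambda$ by a bounded factor. Apply (K2) and sum over $j$, noting that the discount factor is bounded below on these cylinders. In (H), apply the same argument to $[1,2]\times\Gamma$, with $t_0=0$ and the single time scale $1$.
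\vskip 5pt
\emph{Step 2: smoothing}. For $\varepsilon\le\varepsilon_0$, let $k_\varepsilon$ be an even smooth probability density on $S$ supported in the ball of radius $\varepsilon$. Define
\[
\rho_\varepsilon:=k_\varepsilon*\rho+\varepsilon,\qquad b_\varepsilon:=\frac{k_\varepsilon*(\tilde b\rho)}{\rho_\varepsilon},\qquad\sigma_\varepsilon^2:=\frac{k_\varepsilon*(\tilde\sigma^2\rho)+\varepsilon I}{\rho_\varepsilon},
\]
and $\cL_\varepsilon:=\partial_t+b_\varepsilon\cdot\nabla+\frac12\sigma_\varepsilon^2\circ\nabla^2-\beta$. The pair $(b_\varepsilon,\sigma_\varepsilon^2)$ is smooth, and is an average of $(0,I)$ and nearby values of $(\tilde b,\tilde\sigma^2)$. By \eqref{eq:reg}, it is $\Lambda$-bounded on $Q$ for some $\Lambda\ge1$ independent of $\varepsilon$. Testing \eqref{eq:lp} with mollified functions gives
\begin{equation}\label{eq:adj}
-\cL_\varepsilon^*\rho_\varepsilon=k_\varepsilon*\bar\mu+\beta\varepsilon,
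\end{equation}
where $\cL_\varepsilon^*$ is the formal adjoint.

Fix $\varphi\in C_c^\infty(S)$, and put $\delta:=\int|\cL^\pi\varphi|\,\dd\rho$ and $f:=-\cL_\varepsilon\varphi\in C_c^\infty(S)$. Then
\begin{align*}
-f(y)\rho_\varepsilon(y)={}&\int k_\varepsilon(y-y')\Big[(\partial_t\varphi-\beta\varphi)(y)+\tilde b(y')\cdot\nabla\varphi(y)+\tfrac12\tilde\sigma^2(y')\circ\nabla^2\varphi(y)\Big]\rho(\dd y')\\
&+\varepsilon\big(\partial_t\varphi+\tfrac12\Delta\varphi-\beta\varphi\big)(y).
\end{align*}
For $|y-y'|\le\varepsilon$, the bracket differs from $\cL^\pi\varphi(y')$ by at most $C_\varphi\varepsilon\tilde h(y')$. Therefore
\[
\int|f|\rho_\varepsilon\,\dd y\le\delta+O(\varepsilon).
\]
Here and below, the constant in $O(\varepsilon)$ may depend on $\varphi$.
\vskip 5pt
\emph{Step 3: two nonnegative value functions}. Choose $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $\varphi$. For $\eta>0$, put $r_\pm:=\frac12(\chi\sqrt{f^2+\eta^2}\pm f)$. These functions are nonnegative, belong to $C_c^\infty(S)$, and satisfy $r_+-r_-=f$. Take $\eta$ so small that $\int(r_++r_-)\rho_\varepsilon\,\dd y\le\delta+O(\varepsilon)$.

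Let $\Omega$ be a bounded open cylinder in (T), or an open ball in (H), that contains $Q$ and the support of $\chi$. Let $u_\pm$ solve $-\cL_\varepsilon u_\pm=r_\pm$ in $\Omega$, with zero values on the spatial boundary and, in (T), at the final time. By classical theory, $u_\pm$ are smooth on $\bar\Omega$. By the maximum principle, $u_\pm\ge0$ and $\varphi=u_+-u_-$.

Multiply the equation for $u=u_\pm$ by $\rho_\varepsilon$ and integrate by parts. The spatial boundary contributes $-\frac12\int\rho_\varepsilon\,\mathbf n\cdot\sigma_\varepsilon^2\nabla u$, where $\mathbf n$ is the outer normal. This term is nonnegative, since $\nabla u=-|\nabla u|\mathbf n$ there. In (T), the initial face contributes $\int u\rho_\varepsilon\,\dd x\ge0$. By \eqref{eq:adj},
\[
\int_\Omega(u_++u_-)\,(k_\varepsilon*\bar\mu)\,\dd y\le\int(r_++r_-)\rho_\varepsilon\,\dd y\le\delta+O(\varepsilon).
\]
Since $k_\varepsilon*\bar\mu$ gives $P$ mass at least $1/2$, some $y_0\in P$ satisfies
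\begin{equation}\label{eq:pt}
u_+(y_0)+u_-(y_0)\le2\delta+O(\varepsilon).
\end{equation}

\emph{Step 4: performance difference}. Let $u$ be $u_+$ or $u_-$. Put $c:=1/(4\Lambda)$ and $w:=(\lambda^2+|Du|^2)^{1/2}$, and define the tilted coefficients
\[
\hat b:=b_\varepsilon-c\,\nabla u/w,\qquad\hat\sigma^2:=\sigma_\varepsilon^2-2c\,\nabla^2u/w .
\]
They are smooth and $2\Lambda$-bounded on $Q$. The corresponding operator satisfies
\[
-\hat\cL u=-\cL_\varepsilon u+c\,\frac{|Du|^2}{w}\ge\frac{c\lambda}{2}\,\one_{\{|Du|\ge\lambda\}} .
\]
Let $\hat Y$ be the tilted diffusion started at $y_0$. Apply It\^o's formula to $e^{-\beta s}u(\hat Y_s)$ up to $\tau_Q$, which is the stopped form of \eqref{eq:pdf}. Since $u\ge0$,
\[
u(y_0)\ge\frac{c\lambda}{2}\,\E\int_0^{\tau_Q}e^{-\beta s}\one_{\{|Du|\ge\lambda\}}(\hat Y_s)\,\dd s .
\]
By \eqref{eq:low}, $|K\cap\{|Du|\ge\lambda\}|\le C(u(y_0)/\lambda)^\kappa$, with $C$ and $\kappa$ independent of $\varphi$, $\lambda$ and $\varepsilon$. If $|D\varphi|\ge2\lambda$, then $|Du_+|\ge\lambda$ or $|Du_-|\ge\lambda$. Now use \eqref{eq:pt} and let $\varepsilon\to0$. Replacing $\lambda$ by $\lambda/2$ gives \eqref{eq:der}. \hfill$\square$

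\subsection{Proof of Theorem \ref{thm:mix}}\label{app:mix}
Split each criterion into its positive and negative parts, and add $m'\mapsto m'(h)$ to the list. We may thus assume that all integrands are nonnegative and that $h$ is one of them. Let $\mathcal R$ be the set of regular $m'\in\cO$ with $J_i(m')=J_i(m)$ for all $i$.

Identify $\cA$ with a Borel subset of $[0,1]$, and define
\[
v(m'):=\inf_f\int(a-f(y))^2\,m'(\dd y,\dd a).
\]
The infimum is over Borel $f:S\to[0,1]$ or, equivalently, over a fixed countable dense subset of $C_c(S;[0,1])$. So $v$ is Borel, and $v(m')=0$ exactly when $m'$ is deterministic.

\begin{lem}\label{lem:step}
For $\varepsilon\in(0,1)$, every element of $\mathcal R$ is a mixture of elements of $\mathcal R$ with $v\le\varepsilon/\beta$.
\end{lem}
\textit{Proof}. Write the given element as $\rho\otimes\pi$. Choose a Borel set $S_0$ of full $\rho$-measure on which the local bounds \eqref{eq:reg} hold everywhere and the running rewards have finite $\pi$-averages. Put
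\[
E:=\{(y,a):\ y\in S_0,\ h(y,a)\le2\tilde h(y,\pi)/\varepsilon\}.
\]
By Markov's inequality, its sections satisfy $\pi(E_y\mid y)\ge1-\varepsilon/2$. Let $\pi'(\cdot\mid y)$ be $\pi(\cdot\mid y)$ conditioned on $E_y$, and let $\vartheta:=\pi-(1-\varepsilon)\pi'$. This kernel has mass $\varepsilon$, and $\frac\varepsilon2\pi\le\vartheta\le\pi$. For a finite measure $\zeta$ on $E$ with state marginal $\zeta_S$, define
\[
\Phi(\zeta):=(1-\varepsilon)\zeta+\zeta_S\otimes\vartheta,\qquad
H:=\{\zeta:\ \Phi(\zeta)\in\cO,\ J_i(\Phi(\zeta))=J_i(m)\text{ for all }i\}.
\]
Since $\Phi(\rho\otimes\pi')=\rho\otimes\pi$, we have $\rho\otimes\pi'\in H$.

If there are no terminal criteria, $H$ is a moment set. Otherwise, attach to $\zeta$ the laws $\nu_{T_i}^{\Phi(\zeta)}$ at the terminal dates, and view the tuple as one measure on the disjoint union of $E$ and copies of $\R^n$. These tuples form a moment set. Its conditions are \eqref{eq:lp} and \eqref{eq:marg} for countably many test functions, the values of the criteria, and the total mass. It is in affine bijection with $H$. In both cases, Lemma \ref{lem:ch} writes $\rho\otimes\pi'$ as a mixture of extreme points of $H$.

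We show that each extreme point $\zeta$ is deterministic. Consider the auxiliary model with coefficients
\[
b^\varepsilon(y,a):=(1-\varepsilon)b(y,a)+\int b(y,a')\,\vartheta(\dd a'\mid y),\quad
(\sigma^\varepsilon)^2(y,a):=(1-\varepsilon)\sigma^2(y,a)+\int\sigma^2(y,a')\,\vartheta(\dd a'\mid y),
\]
extended arbitrarily to $y\notin S_0$. Denote its operator and its function $h$ by $\cL^\varepsilon$ and $h^\varepsilon$. Then $\zeta(h^\varepsilon)\le\Phi(\zeta)(h)<\infty$ and $\zeta(\cL^\varepsilon\varphi)=\Phi(\zeta)(\cL\varphi)$. On $E$ we have
\[
h^\varepsilon\le(1+2/\varepsilon)\,\tilde h(y,\pi),\qquad(\sigma^\varepsilon)^2\ge\tfrac\varepsilon2\,\tilde\sigma^2(y,\pi).
\]
So $\zeta$ is a regular occupation measure of the auxiliary model.

If $\zeta$ were not deterministic, Theorem \ref{thm:ext} for this model would make $\cG(\zeta)$ infinite-dimensional. For $\xi$ in its unit ball, $\Phi((1+\xi)\zeta)\in\cO$. The map
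\[
\xi\mapsto\big(J_i(\Phi((1+\xi)\zeta))-J_i(\Phi(\zeta))\big)_i
\]
is finite there, because the criteria are nonnegative and their values at $\xi$ and $-\xi$ average to those at $0$. It is affine and vanishes at $0$, so it is the restriction of a linear map of finite rank. It therefore vanishes at some $\xi\ne0$. Then $(1\pm\xi)\zeta\in H$, contradicting extremality.

Thus $\Phi(\zeta)$ has the policy $(1-\varepsilon)\delta_{\alpha(y)}+\vartheta(\cdot\mid y)$, with $(y,\alpha(y))\in E$ for $\zeta_S$-a.e.\ $y$. It is regular by the definition of $E$ and the bounds on $\vartheta$. Taking $f=\alpha$ gives $v(\Phi(\zeta))\le\varepsilon/\beta$. Since $\Phi$ preserves mixtures, the lemma follows. \hfill$\square$
\vskip 7pt
\noindent\textit{Proof of Theorem \ref{thm:mix}}. We iterate the lemma along a martingale, in the manner of \cite{Ed}. The set $\mathcal R$ is Borel in the space of measures of mass $1/\beta$. Indeed, the criteria are Borel functionals, and \eqref{eq:lp} consists of countably many conditions. On each ball, \eqref{eq:reg} says that for some integer $C$,
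\[
m'(fh)\le C\,m'(f),\qquad C\,m'(f\,e^\top\sigma^2e)\ge|e|^2\,m'(f),
\]
for all rational vectors $e$ and a countable dense family of continuous $f\ge0$ supported in the ball.

For $j\ge1$, consider the pairs $(m',\Theta)$ in which $m'\in\mathcal R$ and $\Theta$ is a probability measure on $\mathcal R\cap\{v\le2^{-j}\}$ with barycenter $m'$. These pairs form a Borel set, whose sections are nonempty by Lemma \ref{lem:step}. The Jankov--von Neumann theorem \cite[Chapter 7]{BS} gives a universally measurable selection $m'\mapsto\Theta_j(m')$. Using these selections as transition kernels, we obtain a Markov chain $m_0=m,m_1,m_2,\dots$ in $\mathcal R$, with natural filtration $(\mathcal F_j)$, such that
\[
\E[m_j\mid\mathcal F_{j-1}]=m_{j-1},\qquad v(m_j)\le2^{-j}.
\]

Regard the $m_j$ as measures on the compact space $(S\cup\{\infty\})\times[0,1]$. By martingale convergence on a countable dense set of continuous functions, they converge weakly almost surely to some $m_\infty$. Moreover,
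\begin{equation}\label{eq:mart}
\E[m_\infty(F)\mid\mathcal F_j]=m_j(F),
\end{equation}
first for continuous $F$, and then for every Borel $F\ge0$ by a monotone class argument. In particular $\E m_\infty=m$. So almost surely $m_\infty$ is carried by $S\times\cA$ and $m_\infty(h)<\infty$.

For each $F\in L^1(m)$, \eqref{eq:mart} and L\'evy's upward theorem give $m_j(F)\to m_\infty(F)$ almost surely. Hence $m_\infty\in\cO$, and the running criteria keep their values. By \eqref{eq:marg}, $\E[\nu_T^{m_\infty}\mid\mathcal F_j]=\nu_T^{m_j}$ as measures, so the same argument applies to the terminal criteria.

Finally, apply \eqref{eq:mart} to $F=(a-f(y))^2$ and take the infimum over the countable family of $f$. This gives $\E[v(m_\infty)\mid\mathcal F_j]\le v(m_j)\le2^{-j}$, so $m_\infty$ is almost surely deterministic. Its law is the image of Lebesgue measure under a Borel map $u\mapsto m_u$. After a change on a null set, every $m_u$ has the required properties. \hfill$\square$

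\subsection{Proofs of Theorems \ref{thm:sample} and \ref{thm:pure}}\label{app:last}
\textit{Proof} (of Theorem \ref{thm:sample}). Take $(m_u)$ from Theorem \ref{thm:mix}, with $\cA\subset[0,1]$ as above. Let $\alpha(u,y)$ be a Borel version of the conditional mean of $a$ given $(u,y)$ under $\beta\,\dd u\,m_u(\dd y,\dd a)$. For a.e.\ $u$, the function $\alpha(u,\cdot)$ is a version of the conditional mean under $m_u$. As $m_u$ is deterministic, it is carried by the graph of $\alpha(u,\cdot)$. Replace $\alpha$ by a fixed action on the null set where it is not in $\cA$.

By Lemma \ref{lem:lp}, for a.e.\ $u$ there is a law $\mathbb P_u$ on $C([0,\infty);\R^n)$ that solves the martingale problem for the policy $\alpha(u,\cdot)$, starts from $\mu$, and has occupation measure $m_u$. These requirements are countably many Borel conditions on $(u,\mathbb P_u)$. By the Jankov--von Neumann theorem, $\mathbb P_u$ can be chosen Borel in $u$ outside a null set.

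Let $(U,X)$ have law $\dd u\,\mathbb P_u$. Then $X$ solves the martingale problem with $a_t=\alpha(U,Y_t)$, in the filtration generated by $U$ and $X$. On an extension of the space it therefore solves \eqref{eq:sde}, with a Brownian motion $W$ independent of $(U,X_0)$. The variables $U$ and $X_0$ are independent because each $\mathbb P_u$ starts from $\mu$. Parts (i) and (ii) now follow from Theorem \ref{thm:mix}.

In (T), the marginals agree at every time by \eqref{eq:marg}. If $\pi$ is a feedback policy, part (i) shows that $(X_t,a_t)$ has law $\nu_t^m\otimes\pi(\cdot\mid t,\cdot)$ for all $t$ outside a Borel null set. Let $U'$ be a further independent uniform variable, and choose a Borel map $\alpha'$ with $\alpha'(U',y)\sim\pi(\cdot\mid y)$ for every $y$. At the exceptional times, set $a_t:=\alpha'(U',Y_t)$. This affects neither the SDE nor the occupation measures. Encoding $(U,U')$ as one uniform variable proves (iii). \hfill$\square$
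\vskip 7pt
\textit{Proof} (of Theorem \ref{thm:pure}). For (i), take any $m_u$ from Theorem \ref{thm:mix} and apply Lemma \ref{lem:lp}.

Under Assumption \ref{as}, every element of $\cO$ is regular. By (i), deterministic policies attain exactly the set $J(\cO)$, which is convex and bounded. It remains to show that it is closed. Let $m_j\in\cO$. The coefficients are bounded and $\cA$ is compact, so by Lemma \ref{lem:lp} the sequence is tight. Pass to a subsequence converging weakly to some $m$. By (K1), the state marginals satisfy $\rho_j(\Gamma)\le N|\Gamma|^{1/(n+1)}$. The marginal of $m$ inherits this bound on open sets.

Let $F(y,a)$ be bounded, Borel, and continuous in $a$. By the Scorza-Dragoni and Tietze theorems, $F$ agrees with a continuous function having the same bound outside $\Gamma\times\cA$, where $\Gamma$ is open and $|\Gamma|$ is as small as we wish. It follows that $m_j(F)\to m(F)$. Taking $F=\cL\varphi$ gives $m\in\cO$, and taking $F=r$ gives convergence of the running criteria. Taking the integrand of \eqref{eq:marg} shows that the probability measures $\nu_T^{m_j}$ converge weakly to $\nu_T^m$, so the terminal criteria converge too. Thus $J(m_j)\to J(m)$, and $J(\cO)$ is compact. The constrained maximum is then attained, and (i) provides a deterministic policy that attains it. \hfill$\square$
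\end{appendices}
\end{document}
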